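\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb, parskip}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{specification}{Specification}

\newcommand{\Dn}{\mathcal{D}_{n}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Vol}{\operatorname{Vol}}

\title{A Short Proof of the Error Bound and Consistency of CausalTreeHFD}
\author{Claude}
\date{Autonomous unpublished manuscript}

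\begin{document}

\maketitle

\begin{abstract}
The Hoeffding functional decomposition separates a heterogeneous treatment effect into main effects and interactions. Patinier, B\'enard and T\"ornqvist estimate it from a causal forest with the CausalTreeHFD algorithm, for which they give a finite-sample error bound and deduce consistency. Their argument converts the decomposition under one density into the decomposition under another, and relies on several results from earlier articles. We give a short and self-contained proof that needs no such conversion. It rests on one elementary inequality: functions that are nearly hierarchically orthogonal, and whose sum is small, are all small. Two applications of this inequality give the error bound, with explicit constants. We also prove the required consistency of the forest, and show that the assumed uniform convergence of the empirical densities can be weakened to convergence in $L^1$.
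\end{abstract}

\section{INTRODUCTION}

Knowing which covariates modify the effect of a treatment often matters as much as predicting that effect. Causal forests \citep{wager2018, athey2019} estimate the conditional average treatment effect (CATE), but their output is hard to read. The CausalTreeHFD algorithm of \citet{patinier2026} turns a forest into a sum of main effects and interactions, which estimate the components of the Hoeffding functional decomposition (HFD) of the CATE. Its main guarantee, Theorem 5 of that article, bounds the error on each component by the error of the forest and the error of the estimated covariate densities. Consistency follows in their Corollary 1. The difficulty is that each tree is decomposed under its own empirical density, while the target is defined under the true one. Our objective is to handle this mismatch by a direct argument.

\subsection{Related Work}

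For independent inputs, the HFD is computed with commuting averaging operators \citep{hoeffding1948, efron1981}. For dependent inputs, it is defined by hierarchical orthogonality \citep{stone1994, hooker2007, chastaing2012}. Lemma 3.1 of \citet{stone1994} bounds exactly orthogonal components by their sum, and \citet{huang1998} studies the convergence of the components of least squares estimates in tensor product spaces. More recently, \citet{ferrere2026} describe the component spaces through a Riesz basis, made of Legendre polynomials divided by marginal densities. They also bound the component error when these marginals are replaced by other weights.

The closest work is the analysis of TreeHFD by \citet[Theorem 6 and Lemmas 3--5]{benard2025}, which \citet{patinier2026} adapt to empirical densities. That proof introduces the HFD of each tree under the true density and multiplies its components by ratios of marginal densities. The new components no longer add up to the tree, so the discrepancy is decomposed in turn and controlled with Stone's lemma. The identification of the output of the algorithm further uses Theorem 1 of \citet{chastaing2012} and Lemma 4.1 of \citet{hooker2007}.

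The consistency of honest trees comes from shrinking leaves, as in \citet[Lemma 2]{meinshausen2006} and \citet{wager2018}. An elementary treatment for regression is given by \citet{bladt2026}.

\subsection{Contributions}

We prove Theorem 5 and Corollary 1 of \citet{patinier2026} under their assumptions. Instead of correcting the estimated components to make them orthogonal under the true density, we observe that they are already nearly orthogonal, and that this is enough (Lemma~\ref{lem:key}). The proof involves no marginal density, correction term, intermediate decomposition or basis expansion. The only outside result beyond basic measure and Hilbert space theory is the Glivenko--Cantelli theorem for rectangles, and the error bound does not need it.

The stability of the HFD is not a new phenomenon, and several ideas are borrowed. Lemma~\ref{lem:key} is an approximate form of Stone's lemma, from which we take the comparison with a product measure and the treatment of large sets first. Viewing a change of inner product as a small residual is the method of \citet{strang1972} for finite elements. For the forest, we keep the reduction to leaf averages of \citet{patinier2026} and the cut-counting idea of \citet{meinshausen2006}. We work at a fixed depth, which also takes care of pruning.

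\section{ALGORITHMS}

We recall the setting and the estimator of \citet{patinier2026}, with their numbering of assumptions and specifications.

\subsection{Background Definitions}

\subsubsection{Causal Inference Framework}

The sample $\Dn$ consists of $n$ independent copies of $(\bX, W, Y)$, with covariates $\bX \in \mathbb{R}^p$, treatment $W \in \{0,1\}$ and outcome $Y$. The potential outcomes are $Y(0)$ and $Y(1)$. We set
\[
m_w(\bx) = \E[Y(w) \mid \bX = \bx], \qquad e(\bx) = \mathbb{P}(W = 1 \mid \bX = \bx), \qquad \tau = m_1 - m_0 .
\]
Let $\cS$ be the family of subsets of $\{1, \dots, p\}$. The CATE $\tau$ depends only on the coordinates in some set $\cH \in \cS$. In error criteria, $\bX$ is a new point independent of the forest, and conditioning on $\Dn$ also fixes the randomization of the trees.

\begin{assumption} \label{asm:causal}
We have $Y = Y(W)$, the pair $(Y(0), Y(1))$ is independent of $W$ given $\bX$, and $\eta < e < 1 - \eta$ for some $\eta > 0$.
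\end{assumption}

\subsubsection{Hoeffding Functional Decomposition}

\begin{assumption} \label{asm:density}
The function $\tau$ is square-integrable. The law of $\bX$ is supported on a hyperrectangle, where it has a Lipschitz density $f$ lying between two positive constants.
\end{assumption}

After a rescaling, which only affects constants, the hyperrectangle is $[0,1]^p$. We write $\|\cdot\|$ for the norm of $L^2([0,1]^p)$ with Lebesgue measure. For a density $g$ lying between two positive constants, we set $\ip{u}{w}_g = \int u w g$ and $\|u\|_g^2 = \ip{u}{u}_g$. For $J \in \cS$, let $F_J$ be the subspace of functions that depend only on the coordinates in $J$, and let
\[
F_J^- = \sum_{j \in J} F_{J \setminus j}, \qquad F_\emptyset^- = \{0\},
\]
be the space of lower-order functions. An \emph{HFD of $h$ under $g$} is a family $h^{(J)} \in F_J$, $J \in \cS$, such that
\[
h = \sum_{J \in \cS} h^{(J)} \qquad \text{and} \qquad \ip{h^{(J)}}{w}_g = 0 \quad \text{for all } J \in \cS,\ w \in F_J^- .
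\]
For $g = f$, the second condition says that $\E[h^{(J)}(\bX) \mid \bX^{(I)}] = 0$ whenever $I \subsetneq J$, where $\bX^{(I)}$ is the subvector indexed by $I$. The following classical result defines the target \citep{stone1994, hooker2007, chastaing2012}. We reprove it in Appendix~\ref{app:rest}.

\begin{theorem}[HFD] \label{thm:hfd}
Under Assumption~\ref{asm:density}, $\tau$ has a unique HFD $\{\tau^{(J)}\}_{J \in \cS}$ under $f$.
\end{theorem}

\subsection{CausalTreeHFD}

\paragraph{Step 1: Additive Causal Forests.}
Let $L_b(\bx)$ be the leaf of tree $b \in \{1, \dots, B\}$ that contains $\bx$. A bar denotes the average over the estimation points of this leaf. Since $W^2 = W$, the tree and forest estimates are
\begin{equation} \label{eq:tree}
\tau_{n,b}(\bx) = \frac{\overline{WY} - \overline{W}\,\overline{Y}}{\overline{W}\,(1 - \overline{W})}, \qquad \tau_n = \frac{1}{B} \sum_{b=1}^B \tau_{n,b},
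\end{equation}
with any fixed convention when the denominator vanishes. As in the original analysis, there is no preliminary centering of $W$ and $Y$.

\paragraph{Step 2: TreeHFD.}
The cuts of tree $b$ along coordinate $j$ divide $[0,1]$ into intervals. Taking products of these intervals over $j \in J$ gives the Cartesian partition $\cA_b^{(J)}$, whose cells we view as cylinders in $[0,1]^p$. The full grid $\cA_b = \cA_b^{(\{1, \dots, p\})}$ refines the leaves. Let $V_J \subseteq F_J$ be the space of functions that are constant on the cells of $\cA_b^{(J)}$, and let $f_{n,b}$ be the histogram of the covariates on $\cA_b$, modified as in Specification~\ref{spec:hfd} below. The components $\{\tau_{n,b}^{(J)}\}_{J \in \cS}$ minimize, over $\mu^{(J)} \in V_J$, the loss
\begin{equation} \label{eq:loss}
\mathcal{R}_{n,b} = \Big\| \tau_{n,b} - \sum_{J \in \cS} \mu^{(J)} \Big\|_{f_{n,b}}^2 + \sum_{J \in \cS} \sum_{j \in J} \sum_{A \in \cA_b^{(J \setminus j)}} \frac{\ip{\mu^{(J)}}{\mathbf{1}_A}_{f_{n,b}}^2}{\int_A f_{n,b}} .
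\end{equation}
The algorithm returns $\tau_n^{(J)} = B^{-1} \sum_b \tau_{n,b}^{(J)}$.

\section{THEORETICAL PROPERTIES}

We first state the convergence of the forest, and then the results on its decomposition.

\subsection{Consistency of Additive Causal Forests}

\begin{assumption} \label{asm:lipschitz}
The functions $m_0$, $m_1$ and $e$ are Lipschitz.
\end{assumption}

\begin{assumption} \label{asm:moment}
For some constant $C$, we have $\E[Y^2 \mid \bX = \bx] \leq C$ for all $\bx$.
\end{assumption}

The next specification spells out the honest, balanced and randomized construction, including the pruning described in the appendix of \citet{patinier2026}.

\begin{specification} \label{spec:forest}
The number $B$ of trees is fixed, $k_n \to \infty$ and $k_n / s_n \to 0$. For some $\gamma, \pi > 0$, each tree is built as follows.

(i) A subsample of $s_n$ distinct observations is divided into a splitting half and an estimation half. Their indices are drawn independently of the data.

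(ii) The tree is grown from the splitting half and auxiliary randomness. Every node with at least $2k_n$ splitting points is cut, and a cut sends at least a fraction $\gamma$ of the splitting points of the node to each child. Given the cuts above a node, each coordinate is chosen with probability at least $\pi$.

(iii) The tree is pruned, using only the covariates of the estimation half, so that every leaf has at least $k_n$ estimation points. A cut is kept whenever it and all the cuts above it leave at least $k_n$ estimation points in each child.
\end{specification}

\begin{theorem} \label{thm:forest}
Under Assumptions~\ref{asm:causal}--\ref{asm:moment} and Specification~\ref{spec:forest}, $\tau_{n,b}(\bx)$ and $\tau_n(\bx)$ converge in probability to $\tau(\bx)$, for all $b$ and $\bx$. If the trees are uniformly bounded, or are clipped to $[-T,T]$ with $T \geq \sup |\tau|$, then $\E\|\tau_{n,b} - \tau\|^2 \to 0$ and $\E\|\tau_n - \tau\|^2 \to 0$.
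\end{theorem}

This contains Theorem 2 of \citet{patinier2026}, and is proved in Appendix~\ref{app:forest}.

\subsection{Consistency of CausalTreeHFD}

\begin{specification} \label{spec:hfd}
Each $f_{n,b}$ is obtained by clipping the histogram between two fixed positive constants and normalizing it. The trees are clipped to $[-T,T]$ for an arbitrarily large constant $T$, taken at least $\sup|\tau|$ when $\tau$ is bounded. The loss \eqref{eq:loss} includes all the sets $J \in \cS$.
\end{specification}

Clipping to $[a, a']$ and normalizing gives a density with values in $[a/a', a'/a]$. We may therefore fix constants $0 < c_1 \leq 1 \leq c_2$ such that $f$ and all the $f_{n,b}$ take values in $[c_1, c_2]$. We set
\[
\kappa = c_2 / c_1, \qquad K = (2^p \kappa)^{p+1}, \qquad \Delta_{n,f} = \max_{1 \leq b \leq B} \sup_{\bx} |f(\bx) - f_{n,b}(\bx)| .
\]
The main result is Theorem 5 of \citet{patinier2026}, here with explicit constants.

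\begin{theorem} \label{thm:main}
Let Assumption~\ref{asm:density} and Specification~\ref{spec:hfd} hold, and set $K_1 = 2\kappa K^2$ and $K_2 = 2\kappa K^4$. For every additive causal forest and every $J \in \cS$,
\[
\E\big[(\tau_n^{(J)}(\bX) - \tau^{(J)}(\bX))^2\big] \leq K_1 \E\big[(\tau_n(\bX) - \tau(\bX))^2\big] + K_2 \E\Big[ \Delta_{n,f}^2 \Big( \frac{1}{B} \sum_{b=1}^B \sqrt{\E[\tau_{n,b}(\bX)^2 \mid \Dn]} \Big)^2 \Big].
\]
\end{theorem}

The two terms have a simple origin. The errors $\tau_n^{(J)} - \tau^{(J)}$ add up to $\tau_n - \tau$, and they violate hierarchical orthogonality under $f$ by an amount proportional to $\Delta_{n,f}$. Lemma~\ref{lem:key} shows that these two quantities control every member of the family. Together with Theorem~\ref{thm:forest}, the bound gives Corollary 1 of the original article. Both proofs are in Appendix~\ref{app:main}.

\begin{corollary} \label{cor:main}
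Let Assumptions~\ref{asm:causal}--\ref{asm:moment} and Specifications~\ref{spec:forest}--\ref{spec:hfd} hold, and suppose that $\E[\Delta_{n,f}] \to 0$. Then, for every $J \in \cS$,
\[
\E\big[(\tau_n^{(J)}(\bX) - \tau^{(J)}(\bX))^2\big] \longrightarrow 0 .
\]
If $J$ contains an index $j \notin \cH$, then $\E[\tau_n^{(J)}(\bX)^2] \to 0$.
\end{corollary}

One more application of Lemma~\ref{lem:key} weakens the condition on the densities. It also covers the population version of the algorithm, which is the subject of Theorems 3 and 4 of \citet{patinier2026}. The results above do not depend on this supplement, which is proved in Appendix~\ref{app:rest}.

\begin{proposition} \label{prop:l1}
(i) In Corollary~\ref{cor:main}, the condition $\E[\Delta_{n,f}] \to 0$ can be replaced by $\E \int |f_{n,b} - f| \to 0$ for each $b$.

(ii) Let Assumptions~\ref{asm:causal}--\ref{asm:moment} and Specification~\ref{spec:forest} hold, with uniformly bounded trees. If $f_{n,b}$ is replaced in \eqref{eq:loss} by the average of $f$ over each cell of $\cA_b$, then the minimizer is unique and the conclusions of Corollary~\ref{cor:main} hold.
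\end{proposition}

\section{CONCLUSION}

The error bound for CausalTreeHFD follows from one inequality on nearly orthogonal families. Its proof uses the trees only through the fact that they are step functions on a product grid, so it applies to other additive tree ensembles as well.

\paragraph{Limitations.}
Like the original theorem, ours concerns the algorithm with all interaction orders and clipped densities. The convergence of the histograms remains a hypothesis. The constant $K$ grows quickly with $p$, and we have not tried to optimize it.

\clearpage
\appendix

\begin{center}
\Large\bfseries Supplementary Materials
\end{center}

\section{Proofs of theorems}

\subsection{Proof of Theorem~\ref{thm:forest}} \label{app:forest}

\begin{proof}[Proof of Theorem~\ref{thm:forest}]
For $Z \in \{W, WY, Y\}$, let $\nu_Z(\bx) = \E[Z \mid \bX = \bx]$. By Assumption~\ref{asm:causal},
\[
\nu_W = e, \qquad \nu_{WY} = e m_1, \qquad \nu_Y = e m_1 + (1-e) m_0 .
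\]
These functions have a common Lipschitz constant $\Lambda$, and $\E[Z^2 \mid \bX] \leq 1 + C$.

Condition on the randomization of tree $b$, its splitting half, and the covariates of its estimation half. The leaf $L_b(\bx)$ is then fixed. The variable $\overline{Z}$ is an average of at least $k_n$ independent terms, with variances at most $1 + C$ and means within $\Lambda \diam L_b(\bx)$ of $\nu_Z(\bx)$. Hence
\[
\E\big[(\overline{Z} - \nu_Z(\bx))^2\big] \leq \frac{1 + C}{k_n} + \Lambda^2\, \E\big[(\diam L_b(\bx))^2\big],
\]
which tends to zero by Lemma~\ref{lem:diam} below. Since $e(1-e) > 0$, the ratio \eqref{eq:tree} converges in probability to the value at $\bx$ of
\[
\frac{\nu_{WY} - \nu_W \nu_Y}{e(1-e)} = m_1 - m_0 = \tau .
\]
Clipping at a level $T \geq \sup|\tau|$ does not change this limit. For bounded trees, bounded convergence gives $\E\|\tau_{n,b} - \tau\|^2 \to 0$. The statements on $\tau_n$ follow by averaging over $b$.
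\end{proof}

\begin{lemma} \label{lem:diam}
Under Assumption~\ref{asm:density} and Specification~\ref{spec:forest}, $\E[(\diam L_b(\bx))^2] \to 0$ for all $b$ and $\bx$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:diam}]
Fix a depth $q$, and take $n$ large enough that $\gamma^q s_n \geq 4 k_n$. Let $P$ be the law of $\bX$, whose density lies in $[c_1, c_2]$. Let $P_n$ and $P_n'$ be the empirical laws of the covariates in the splitting and estimation halves. Every node $R$ of depth at most $q$ in the unpruned tree has $P_n(R) \geq \gamma^q$, hence at least $2k_n$ splitting points. The first $q$ levels of cuts are therefore all made.

The Glivenko--Cantelli theorem for rectangles \citep{vapnik1971} states that the empirical law of an i.i.d.\ sample in $\mathbb{R}^p$ converges to the true law uniformly over axis-parallel rectangles, in probability. So the event $\Omega_n$ that both $P_n$ and $P_n'$ are within $\gamma^q/4$ of $P$ on every rectangle has probability tending to one. On $\Omega_n$, every node $R$ of depth at most $q$ satisfies
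\[
P_n'(R) \geq \gamma^q / 2 \qquad \text{and} \qquad P_n(R)/2 \leq P(R) \leq 2 P_n(R).
\]
By the first inequality, $R$ has at least $k_n$ estimation points, so the first $q$ levels of cuts survive pruning. By the second, if one of these cuts divides $R$, then each child $R'$ satisfies
\[
c_2 \Vol(R') \geq P(R') \geq \frac{\gamma}{4} P(R) \geq \frac{\gamma c_1}{4} \Vol(R).
\]
As this holds for both children, the cut multiplies the side it divides by at most $1 - \theta$, where $\theta = \gamma c_1 / (4 c_2)$ does not depend on $q$.

Let $\ell_j \leq 1$ be the $j$-th side length of $L_b(\bx)$. Let $N_j$ count the cuts along $j$ among the first $q$ cuts on the path to $\bx$ in the unpruned tree. We have shown that $\ell_j \leq (1-\theta)^{N_j}$ on $\Omega_n$. Conditioning on one cut at a time gives $\E[(1-\theta)^{N_j}] \leq (1 - \pi\theta)^q$. Thus $\limsup_n \E[\ell_j] \leq (1 - \pi\theta)^q$ for every $q$, and $\E[\ell_j] \to 0$. Finally, $(\diam L_b(\bx))^2 \leq \sum_j \ell_j$.
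\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}} \label{app:main}

The proof of the theorem is deterministic until its last line. It uses Lemmas~\ref{lem:key} and~\ref{lem:loss}, which are stated and proved right after it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:loss}, $\{\tau_{n,b}^{(J)}\}_J$ is an HFD of $\tau_{n,b}$ under $f_{n,b}$. Lemma~\ref{lem:key} with $g = f_{n,b}$ and $\varepsilon = 0$ gives $\|\tau_{n,b}^{(J)}\| \leq K \|\tau_{n,b}\|$.

Now set $u_J = \tau_n^{(J)} - \tau^{(J)}$, so that $\sum_J u_J = \tau_n - \tau$. Any $w \in F_J^-$ is orthogonal to $\tau^{(J)}$ under $f$, and to $\tau_{n,b}^{(J)}$ under $f_{n,b}$. Therefore
\[
|\ip{u_J}{w}_f| = \Big| \frac{1}{B} \sum_{b=1}^B \int \tau_{n,b}^{(J)}\, w\, (f - f_{n,b}) \Big| \leq \Big( \frac{K \Delta_{n,f}}{B} \sum_{b=1}^B \|\tau_{n,b}\| \Big) \|w\| .
\]
Lemma~\ref{lem:key} with $g = f$ yields
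\[
\|\tau_n^{(J)} - \tau^{(J)}\| \leq K \|\tau_n - \tau\| + \frac{K^2 \Delta_{n,f}}{B} \sum_{b=1}^B \|\tau_{n,b}\| .
\]
To conclude, square this inequality, use $c_1 \|h\|^2 \leq \|h\|_f^2 \leq c_2 \|h\|^2$, and take expectations.
\end{proof}

\begin{lemma} \label{lem:key}
Let $g$ be a density with values in $[c_1, c_2]$, and let $\varepsilon \geq 0$. Suppose that the functions $u_J \in F_J$, $J \in \cS$, satisfy
\[
|\ip{u_J}{w}_g| \leq \varepsilon \|w\| \qquad \text{for all } J \in \cS,\ w \in F_J^- .
\]
Then, with $u = \sum_J u_J$, we have $\|u_J\| \leq K (\|u\| + \varepsilon)$ for every $J \in \cS$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $M_j$ be integration over the $j$-th coordinate with respect to Lebesgue measure. The $M_j$ are commuting orthogonal projections of $L^2([0,1]^p)$, so
\[
D_J = \prod_{j \in J} (\mathrm{Id} - M_j)
\]
is an orthogonal projection too. It has two further properties.

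(a) It annihilates every function that does not depend on some coordinate $j \in J$.

(b) If $h \in F_J$, then $h - D_J h \in F_J^-$, as one sees by expanding the product.

By (b) and the hypothesis,
\[
c_1 \|u_J\|^2 \leq \ip{u_J}{D_J u_J}_g + \ip{u_J}{u_J - D_J u_J}_g \leq \big( c_2 \|D_J u_J\| + \varepsilon \big) \|u_J\| .
\]
By (a), $D_J u = \sum_{I \supseteq J} D_J u_I$, so $\|D_J u_J\| \leq \|D_J u\| + \sum_{I \supsetneq J} \|u_I\|$. Since $c_2 \geq 1$, we obtain
\begin{equation} \label{eq:step}
\|u_J\| \leq \kappa \Big( \|D_J u\| + \varepsilon + \sum_{I \supsetneq J} \|u_I\| \Big).
\end{equation}
Here $\|D_J u\| \leq \|u\|$, and the sum has at most $2^p - 1$ terms. Downward induction on $|J|$ gives $\|u_J\| \leq (2^p \kappa)^{p + 1 - |J|} (\|u\| + \varepsilon)$.
\end{proof}

\begin{lemma} \label{lem:loss}
Let $g = f_{n,b}$ be any density that is constant on the cells of $\cA_b$, with values in $[c_1, c_2]$. The loss \eqref{eq:loss} has a unique minimizer, and this minimizer is an HFD of $\tau_{n,b}$ under $g$.
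\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Let $V_J^0$ be the orthogonal complement, for $\ip{\cdot}{\cdot}_g$, of $\sum_{j \in J} V_{J \setminus j}$ in the finite-dimensional space $V_J$. The loss vanishes exactly when $\sum_J \mu^{(J)} = \tau_{n,b}$ and $\mu^{(J)} \in V_J^0$ for all $J$. Since $V_J = V_J^0 + \sum_{j \in J} V_{J \setminus j}$, induction on $|J|$ gives $V_J = \sum_{I \subseteq J} V_I^0$. As $\tau_{n,b} \in V_{\{1, \dots, p\}}$, the loss has a zero, and its minimizers are its zeros.

Take such a zero, an index $j \in J$, and $w \in F_{J \setminus j}$. Let $\widetilde{w}$ be obtained by averaging $w$ over each cell of $\cA_b$ with respect to Lebesgue measure. Because the grid is a product, $\widetilde{w} \in V_{J \setminus j}$. Because $\mu^{(J)} g$ is constant on cells, $\ip{\mu^{(J)}}{w}_g = \ip{\mu^{(J)}}{\widetilde{w}}_g = 0$. Every zero is thus an HFD of $\tau_{n,b}$ under $g$. The difference of two zeros vanishes by Lemma~\ref{lem:key}, with $u = 0$ and $\varepsilon = 0$.
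\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The first term in Theorem~\ref{thm:main} tends to zero by Theorem~\ref{thm:forest}. The second is at most $K_2 T^2 c_2 \E[\Delta_{n,f}]$, since $\Delta_{n,f} \leq c_2$.

Let $j \notin \cH$. By property (a), $D_J \tau = 0$ for every $J$ containing $j$. For these sets, \eqref{eq:step} applied to the HFD of $\tau$ reads $\|\tau^{(J)}\| \leq \kappa \sum_{I \supsetneq J} \|\tau^{(I)}\|$. Downward induction gives $\tau^{(J)} = 0$, and the second claim follows from the first.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:hfd} and Proposition~\ref{prop:l1}} \label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:hfd}]
By properties (a) and (b), $F_J^- = F_J \cap \ker D_J$, which is closed for $\|\cdot\|$ and for the equivalent norm $\|\cdot\|_f$. If $F_J^0$ is its orthogonal complement in $F_J$ for $\ip{\cdot}{\cdot}_f$, then $F_J = F_J^0 + \sum_{j \in J} F_{J \setminus j}$. By induction, $L^2([0,1]^p) = \sum_J F_J^0$, which is existence. Uniqueness is Lemma~\ref{lem:key} with $u = 0$ and $\varepsilon = 0$.
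\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:l1}]
(i) Fix $b$, and set $g = f_{n,b}$ and $u_J = \tau_{n,b}^{(J)} - \tau^{(J)}$. For $w \in F_J^-$, we have $\ip{u_J}{w}_g = \int \tau^{(J)} w (f - g)$. Lemma~\ref{lem:key} gives
\[
\|u_J\| \leq K \Big( \|\tau_{n,b} - \tau\| + \max_{I \in \cS} \|\tau^{(I)} (f - g)\| \Big).
\]
The first term tends to zero in mean square by Theorem~\ref{thm:forest}. So does the second, because for every $t > 0$,
\[
\E \|\tau^{(I)} (f - g)\|^2 \leq t^2 c_2\, \E \int |f - g| + c_2^2 \int_{\{|\tau^{(I)}| > t\}} (\tau^{(I)})^2,
\]
and we may let $n \to \infty$, then $t \to \infty$. Averaging over $b$ gives the first conclusion of Corollary~\ref{cor:main}, and the second follows as before.

(ii) The cell average $g$ of $f$ satisfies the hypotheses of Lemma~\ref{lem:loss}. Each cell of $\cA_b$ lies in a leaf, so $|g(\bx) - f(\bx)| \leq \mathrm{Lip}(f) \diam L_b(\bx)$. Lemma~\ref{lem:diam} and bounded convergence give $\E \int |g - f| \to 0$, and the proof of (i) applies.
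\end{proof}

\end{document}
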